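# Near-Optimal Principal Component Extraction for Stationary Gaussian Signals From Polylogarithmically Many Independent Blocks

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine, up to logarithmic factors, how the accuracy of a learned Karhunen-Loève (KL) transform along the list of components depends on the number of training blocks. The data are independent blocks of $N$ samples from a zero-mean stationary Gaussian signal or image with nonsingular block covariance. Nothing else is assumed about the spectrum. We show that $1/(\alpha\varepsilon^2)$ blocks, times a polylogarithmic factor, suffice to construct an orthonormal transform whose $i$th coefficient has variance at most $1+\varepsilon$ times the $\lceil(1-\alpha)i\rceil$th eigenvalue, for all $i$ at once. This number of blocks does not depend on the eigenvalue spread. At every order, the truncation error of the KL transform is therefore nearly matched using a small fraction of extra components. The general estimator includes a search that is not known to be efficient. A second version runs in polynomial time, given a bound on the eigenvalue spread, which then enters the number of blocks polylogarithmically. Finally, for one-dimensional signals we prove that $n$ blocks force a worst-case shift of order $i/n$ at the $i$th component when $i$ is large compared with $n$. Without a shift, the number of blocks must grow linearly in $N$.**

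## I. Introduction

The KL transform is the best linear method of reducing a block of $N$ samples to a given number of coefficients. It depends on the block covariance, however, and so it must be learned from training data. The eigenvalues of signals and images often span many orders of magnitude. A useful learning method must therefore recover each component to an accuracy measured against its own variance.

Bannour and Azimi-Sadjadi [1] stressed the accuracy of these lower order components in their recursive least squares approach. Their training vectors were blocks cut from an autoregressive signal or from an image, and they chose the block size empirically, weighing estimation accuracy against complexity. This raises a question that precedes the choice of a learning rule. How many blocks of a stationary signal are needed to learn all of its components, weak as well as strong, and how does this number grow with $N$?

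If stationarity within the block is ignored, the answer is classical. The sample covariance has relative error $\varepsilon$ after $O(N/\varepsilon^2)$ blocks [2], and the span of $O(p/\varepsilon)$ blocks is nearly as good as the $p$ principal components [3]. These methods need at least as many blocks as components.

Stationarity makes the covariance Toeplitz, and several results exploit this structure. Cai, Ren and Zhou [4] found minimax rates in operator norm for smooth bounded spectra. Eldar, Li, Musco and Musco [5] showed that for any spectrum about $\varepsilon^{-2}\operatorname{polylog}N$ blocks give error $\varepsilon\lambda_1$, where $\lambda_1$ is the largest eigenvalue. To resolve the $i$th component from that bound, one must multiply the number of blocks by $(\lambda_1/\lambda_i)^2$. Kapralov *et al.* [6] and Musco and Sheth [7] developed low-rank Toeplitz approximations that read few entries. The resulting covariance estimator in [7] uses a number of blocks polynomial in the rank. To our knowledge, no earlier result gives relative accuracy along the whole list of components from $o(N)$ blocks without restricting the spectrum.

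In this paper we show that polylogarithmically many independent Gaussian blocks suffice, provided that the list of components may be stretched by an arbitrarily small fixed percentage. We also show that the stretch is necessary. With $n$ blocks, the worst-case shift at position $i$ is $i/n$, up to logarithmic factors and rounding. These results concern the amount of training data. Unlike the rule in [1], our method stores $N\times N$ matrices.

Several of our tools have known ancestors.

- Iterated weighted least squares for linear covariance models is due to Anderson [8]. Repeated tightening of an upper bound on a covariance appears, for example, in [9].
- Our control of leverage is a matrix analogue of the row reweighting lemma of Cohen *et al.* [10]. It uses the volumetric barrier studied by Anstreicher [11].
- The initialization uses maximal volume selection [12] and estimation by pairwise comparison [13].
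- The dimension count in the lower bound is of the kind used by Wax and Ziskind [14] for sensor arrays.

Section II develops the learning method, and Section III states its guarantees and the lower bound. Section IV applies them to data reduction, and Section V concludes. The theorems are proved in the appendixes.

## II. Stationary Blocks and Least Squares Learning

Fix the dimension $q$ of the signal, so that $q=1$ for a time series and $q=2$ for an image. A block is the restriction of a real zero-mean stationary Gaussian field on $\mathbb Z^q$ to the box

$$\Omega=\prod_{a=1}^q\{0,\dots,N_a-1\},\qquad N=|\Omega|\ge2 .$$

Its covariance $C$ is assumed positive definite, with eigenvalues $\lambda_1\ge\dots\ge\lambda_N$. The training blocks are independent. The matrix $C$ belongs to the linear space $\mathcal T$ of symmetric matrices whose $(s,t)$ entry depends only on $s-t$.

We write $\lambda_j(A)$ for the $j$th largest eigenvalue of $A$, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The letter $c$ denotes positive constants depending only on $q$. We use the notation

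$$A\preceq_r B$$

to mean that $u^TAu\le u^TBu$ on some subspace of codimension at most $r$. When such inequalities are added or chained, their subscripts add. By the minimax principle,

$$A\preceq_rB\quad\Longrightarrow\quad\lambda_{j+\lfloor r\rfloor}(A)\le\lambda_j(B)\quad\text{for } j+\lfloor r\rfloor\le N. \tag{1}$$

A matrix $A\succeq C$ will be called an *envelope*. The training data are divided into batches. Each round uses a fresh batch, whose sample covariance is denoted by $S$.

### A. Weighted Least Squares and Leverage

For a weight matrix $W\succ0$, define

$$\hat C(W)=\arg\min_{M\in\mathcal T}\|W^{-1/2}(S-M)W^{-1/2}\|_F. \tag{2}$$

Let $\{B_a\}$ be a Frobenius-orthonormal basis of $W^{-1/2}\mathcal TW^{-1/2}$. The *leverage matrix*

$$V(W)=\sum_aB_a^2 \tag{3}$$

does not depend on this basis or on the scale of $W$. Its norm controls the number of blocks needed in (2). For $W=I$ this norm is at most

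$$\nu=\prod_{a=1}^q(1+\ln N_a). \tag{4}$$

Other weights may have much larger leverage. We will show that it can always be reduced by increasing $W$ in a few directions.

### B. The Learning Procedure

Fix $\alpha\in(0,\frac12]$, $\varepsilon\in(0,1]$ and $\delta\in(0,\frac12]$. Steps 1 and 2 are run for each $i=1,\dots,N$, and all these runs share the same batches. Put $k=i-\lfloor\alpha i\rfloor$.

*1) Finding an Initial Envelope:* A *sinusoid* is a vector with entries $\operatorname{Re}(z_0z_1^{t_1}\cdots z_q^{t_q})$, $t\in\Omega$, where $z_0,\dots,z_q\in\mathbb C$. For $B\succ0$, let

$$\mathcal F(B,s)=\Big\{\theta B+\sum_{j=1}^sv_jv_j^T:\ \theta>0,\ v_j\text{ sinusoids}\Big\}. \tag{5}$$

Set $\beta=\delta/(6N^2)$ and $H=200N^3/\beta$. A matrix $D$ *fits* the current batch if

$$\operatorname{tr}(D^{-1}S)\le H/100. \tag{6}$$

Let $r_0=\lfloor\alpha i/6\rfloor$. In the first round, consider the members $D=\theta I+E$ of $\mathcal F(I,k-1)$, where $E$ is the sum in (5). Call the pair $(\theta,E)$ *admissible* if $D$ fits and

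$$E\preceq_{r_0}HD'\quad\text{for every fitting }D'\in\mathcal F(I,k-1). \tag{7}$$

Choose an admissible pair whose $\theta$ is at most twice the infimum over admissible pairs, and set $R_0=HD$.

Then, while $r_t\ge1$, take a fresh batch and choose any fitting $D\in\mathcal F(R_t,r_t)$ with $\theta=1$. Set

$$R_{t+1}=HD,\qquad r_{t+1}=\lfloor r_t/2\rfloor. \tag{8}$$

The last $R_t$ is called $A_0$.

*2) Refining the Envelope:* The number of rounds $J$ and a leverage limit $K$ are specified in the appendixes. For $j=0,\dots,J-1$, let $\mu=\lambda_i(A_j)$. Form $W_0$ from $A_j$ by raising all eigenvalues below $\mu$ to $\mu$. Choose $W$ such that

$$W\succeq W_0,\qquad V(W)\preceq KI,\qquad\operatorname{rank}(W-W_0)\le\frac{\alpha i}{2J}. \tag{9}$$

Using a fresh batch, update

$$A_{j+1}=\hat C(W)+\eta W,\qquad\eta=\varepsilon/12. \tag{10}$$

Denote the final matrix $A_J$ by $A^{(i)}$.

*3) Forming the Transform:* Set $\hat\lambda_i=\lambda_i(A^{(i)})$. Let $F_i$ be the span of the eigenvectors of $A^{(i)}$ with indexes $i,\dots,N$. For $i=N,N-1,\dots,1$, choose a unit vector

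$$u_i\in F_i,\qquad u_i\perp u_{i+1},\dots,u_N. \tag{11}$$

This is possible because $\dim F_i=N-i+1$.

All choices above are made from semialgebraic sets and can be made measurably. If a required choice does not exist, or some $A_j$ is not positive definite, the output is arbitrary.

### C. A Polynomial-Time Version

When a bound on $\lambda_1/\lambda_N$ is known, Step 1 is replaced by

$$A_0=16\delta^{-2}\|x\|^2I, \tag{12}$$

where $x$ is one training block. To obtain (9), start from $W=W_0$. As long as $V(W)$ has a unit eigenvector $u$ with eigenvalue above $K$, apply

$$W\leftarrow W^{1/2}(I+uu^T)W^{1/2}, \tag{13}$$

stopping in any case after $N$ updates.

## III. Convergence Analysis

Let $\ell=\ln\big(eN/(\alpha\varepsilon\delta)\big)$.

*Theorem 3.1:* Under the assumptions of Section II, the procedure of Section II-B uses at most

$$\frac{c\,\ell^{\,q+6}}{\alpha\varepsilon^2} \tag{14}$$

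independent blocks. With probability at least $1-\delta$, the following hold.

1) For every $i=1,\dots,N$,

$$\max\{\lambda_i,\ u_i^TCu_i\}\ \le\ \hat\lambda_i\ \le\ (1+\varepsilon)\lambda_{i-\lfloor\alpha i\rfloor}. \tag{15}$$

2) The matrix $A^{(N)}$ satisfies

$$C\preceq A^{(N)}\preceq_{2\alpha N}(1+\varepsilon)C. \tag{16}$$

*Proof:* See Appendix A.

*Theorem 3.2:* Suppose in addition that a number $\kappa\ge\lambda_1/\lambda_N$ is given. The version in Section II-C achieves (15) and (16), with probability at least $1-\delta$, from at most

$$\frac{c\,(\ell+\ln\kappa)^{q+5}}{\alpha\varepsilon^2} \tag{17}$$

blocks. The number of real arithmetic operations and symmetric eigendecompositions it uses is polynomial in $N$ and (17).

*Proof:* See Appendix B.

*Theorem 3.3:* Let $q=1$ and $0\le w<i\le N$, and suppose that

$$1\le n<\frac{i}{2(w+2)}-\frac12. \tag{18}$$

Consider any rule, possibly randomized, that maps $n$ independent blocks to an orthonormal basis $u_1,\dots,u_N$. For every $L<\infty$ and $\delta>0$, there is a positive definite Toeplitz covariance $C$ for which

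$$\Pr\Big\{\sum_{j\ge i}u_j^TCu_j\le L\lambda_{i-w}\Big\}<\delta. \tag{19}$$

*Proof:* See Appendix C.

*Remarks:*

1) Take $i=N$ and $w=\lfloor\alpha N\rfloor$ in Theorem 3.3. Then (15) requires on the order of $\min(N,1/\alpha)$ blocks, even if $1+\varepsilon$ is replaced by an arbitrary finite factor. The dependence on $\alpha$ in (14) is thus optimal up to logarithms for $q=1$ and $\alpha\ge1/N$.

2) The factor $\varepsilon^{-2}$ is needed already for $\hat\lambda_1$. Two covariances of the form $I+s\mathbf 1\mathbf 1^T$ whose largest eigenvalues have ratio $1+2\varepsilon$ differ by relative entropy $O(\varepsilon^2)$ per block. We do not claim that the product $1/(\alpha\varepsilon^2)$, or the powers of the logarithms, are optimal.

3) Each $\hat\lambda_i$ is computed from the data and bounds the true variance of the $i$th coefficient. The number of components needed for a prescribed distortion can therefore be read from the output.

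## IV. Application to Data Reduction

The mean squared error of the exact KL transform with $p$ components is $\sum_{j>p}\lambda_j$. One learned transform nearly attains it for every $p$.

*Corollary 4.1:* If (15) holds, then for every $p$, with $p'=p+\lfloor4\alpha p\rfloor$,

$$\sum_{i>p'}u_i^TCu_i\le\sum_{i>p'}\hat\lambda_i\le(1+\varepsilon)(1+4\alpha)\sum_{j>p}\lambda_j. \tag{20}$$

*Proof:* Let $g=g(t)$ count the eigenvalues above $t$. The sequence $\lambda_{i-\lfloor\alpha i\rfloor}$ is nonincreasing. At most $g/(1-\alpha)$ of its terms exceed $t$, and hence at most $g+\lfloor2\alpha g\rfloor$ do. Moreover,

$$(g+\lfloor2\alpha g\rfloor-p')_+\le(1+4\alpha)(g-p)_+.$$

For $g\le2p$ this follows from $\lfloor2\alpha g\rfloor\le\lfloor4\alpha p\rfloor$. For $g>2p$ it follows from $g\le2(g-p)$. Integrating over $t>0$ and applying (15) gives (20). ∎

For example, an error within one percent of the optimum, using at most one percent more components, is obtained at all orders from $O(\ln^7N)$ blocks of a signal or $O(\ln^8N)$ blocks of an image. With exactly $p$ components, by contrast, Theorem 3.3 shows that no finite approximation factor can be guaranteed for signals from fewer than $(p-1)/4$ blocks.

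## V. Conclusion

For independent blocks of a stationary Gaussian source, a near-optimal transform can be learned from a number of blocks that is polylogarithmic in the block size and independent of the eigenvalue spread. The cost of having only $n$ blocks is a fraction of roughly $1/n$ of extra components, and for one-dimensional signals this cost is unavoidable.

The bounds are asymptotic and are not meant as numerical prescriptions for small blocks. It remains open whether polynomial time and independence of the eigenvalue spread can be achieved together, and whether the logarithmic factors can be removed.

## Appendix A: Proof of Theorem 3.1

**1) Leverage of the identity weight.** Let $Z_h$ be the zero-one matrix of the positions with $s-t=h$. It has $n_h=\prod_a(N_a-|h_a|)$ nonzero entries. An orthonormal basis of $\mathcal T$ consists of $I/\sqrt N$ and one matrix $(Z_h+Z_h^T)/\sqrt{2n_h}$ for each pair $\pm h\ne0$.

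Since $(Z+Z^T)^2\preceq2(ZZ^T+Z^TZ)$, the matrix $V(I)$ is bounded by the diagonal matrix with entries

$$\sum_{t\in\Omega}\frac1{n_{s-t}}=\prod_{a=1}^q\ \sum_{t_a=0}^{N_a-1}\frac1{N_a-|s_a-t_a|}.$$

The $j$th smallest distance $|s_a-t_a|$ is at most $j-1$, so each inner sum is at most $1+\ln N_a$. Thus

$$V(I)\preceq\nu I. \tag{A.1}$$

**2) Reducing the leverage.**

*Lemma A.1:* Let $W_0\succeq I$, $\operatorname{rank}(W_0-I)\le d$ and $K\ge12\nu$. There is $W\succeq W_0$ with $V(W)\preceq KI$ and $\operatorname{rank}(W-W_0)\le8\nu d/K$.

*Proof:* Write $\langle M,M'\rangle_W=\operatorname{tr}(W^{-1}MW^{-1}M')$. We first show that if $W\succeq I$ and $\operatorname{rank}(W-I)\le d'$, then every orthogonal projection $P$ satisfies

$$\operatorname{tr}(PV(W))\le2\nu\operatorname{rank}P+4\nu d'. \tag{A.2}$$

Let $\Pi$ project onto the range of $W-I$. The quadratic form $\|\Pi M\|_F^2$ on $\mathcal T$ has trace $\operatorname{tr}(\Pi V(I))\le\nu d'$. It is therefore at most $\frac14\|M\|_F^2$ on a subspace $\mathcal T_0$ of codimension at most $4\nu d'$. Since $W^{-1}\succeq I-\Pi$, every $M\in\mathcal T_0$ satisfies

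$$\|M\|_W^2\ge\|(I-\Pi)M(I-\Pi)\|_F^2\ge\|M\|_F^2-2\|\Pi M\|_F^2\ge\tfrac12\|M\|_F^2.$$

Choose a basis $\{M_a\}$ of $\mathcal T_0$ that is Frobenius-orthonormal and also orthogonal for $\langle\cdot,\cdot\rangle_W$. The matrices $B_a=W^{-1/2}M_aW^{-1/2}/\|M_a\|_W$ are orthonormal, and

$$\sum_aB_a^2\preceq2W^{-1/2}\Big(\sum_aM_a^2\Big)W^{-1/2}\preceq2\nu I.$$

Completing them to a basis of $W^{-1/2}\mathcal TW^{-1/2}$ adds at most $4\nu d'$ terms to (3), each of trace one. This proves (A.2).

Next, for a Frobenius-orthonormal basis $\{M_a\}$ of all of $\mathcal T$, define

$$f(W)=\ln\det\big[\langle M_a,M_b\rangle_W\big]_{a,b}.$$

The value does not depend on the basis. For a given $W\succeq I$, choose the basis that makes this Gram matrix diagonal. Jensen's inequality for the positive operator $M\mapsto W^{-1}MW^{-1}$ gives $\ln\|M_a\|_W^2\ge-2\operatorname{tr}(M_a^2\ln W)$. Also $\|M_a\|_W\le1$. Hence, by (A.1),

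$$-2\nu\ln\det W\le f(W)\le0\qquad(W\succeq I). \tag{A.3}$$

With $B_a$ as in (3), a change of basis gives, for $Y\succ0$,

$$f(W^{1/2}YW^{1/2})-f(W)=\ln\det\big[\operatorname{tr}(Y^{-1}B_aY^{-1}B_b)\big]_{a,b}. \tag{A.4}$$

By (A.3), the function $f(W)+2K\ln\det W$ attains its minimum over $W\succeq W_0$. Let $W$ be a minimizer. By (A.4), the derivative of this function in the direction $W^{1/2}XW^{1/2}$ is $2\operatorname{tr}\big(X(KI-V(W))\big)$.

Every $X\succeq0$ is a feasible direction, so $V(W)\preceq KI$. The direction $-X_0$ is also feasible, where $X_0=W^{-1/2}(W-W_0)W^{-1/2}\succeq0$. It follows that $\operatorname{tr}\big(X_0(KI-V(W))\big)=0$, so $V(W)$ acts as $KI$ on the range of $X_0$.

Let $b=\operatorname{rank}X_0$. Applying (A.2) to the projection onto this range gives $Kb\le2\nu b+4\nu(d+b)$. Therefore $b\le4\nu d/(K-6\nu)\le8\nu d/K$. ∎

**3) Accuracy of one least squares step.** We use the following consequence of the Gaussian matrix series bound [15]. For fixed $d_1\times d_2$ matrices $Y_j$, independent standard normal variables $g_j$, and $\tau\ge\max\{2,\ln(d_1+d_2)\}$,

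$$\Big(\mathbb E\Big\|\sum_j g_jY_j\Big\|^\tau\Big)^{1/\tau}\le c\sqrt\tau\,\max\Big\{\Big\|\sum_jY_j^TY_j\Big\|,\Big\|\sum_jY_jY_j^T\Big\|\Big\}^{1/2}. \tag{A.5}$$

*Lemma A.2:* Fix $W\succeq C$ with $V(W)\preceq KI$. Let the batch contain $m\ge K$ blocks, and let $\tau\ge\ln(2mN^2)$. With probability at least $1-e^{-\tau}$,

$$\|W^{-1/2}(\hat C(W)-C)W^{-1/2}\|\le c\tau\sqrt{K/m}. \tag{A.6}$$

*Proof:* The vectors $z_l=W^{-1/2}x_l$ have covariance at most $I$. Because $C\in\mathcal T$, the matrix in (A.6) equals

$$\frac1m\sum_{l=1}^m\sum_a\big(z_l^TB_az_l-\mathbb E\,z_l^TB_az_l\big)B_a.$$

By Jensen's inequality, replacing the expectations with independent copies does not decrease the $\tau$th moment of its norm. We have $z^TBz-z'^TBz'=2\xi^TB\zeta$, where $\xi,\zeta=(z\pm z')/\sqrt2$ are independent. Adding independent Gaussian vectors to make $\xi$ and $\zeta$ standard again does not decrease this moment. It suffices, then, to bound $2Z/m$, where

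$$Z=\sum_{l,a}(\xi_l^TB_a\zeta_l)B_a$$

and all $\xi_l,\zeta_l$ are independent standard Gaussian vectors.

Put $X_l=\sum_aB_a\otimes B_a\xi_l$, and stack these matrices into an $mN^2\times N$ matrix $X$. Given the $\xi_l$, the matrix $Z$ is a Gaussian series with symmetric coefficients whose squares sum to $X^TX$. The matrix $X$ is itself a Gaussian series, with

$$\mathbb EX^TX=mV(W),\qquad\mathbb EXX^T=I_m\otimes\Big(\sum_aB_a\otimes B_a\Big)^2.$$

Since $\pm2B_a\otimes B_a\preceq B_a^2\otimes I+I\otimes B_a^2$, we have $\|\sum_aB_a\otimes B_a\|\le K$. Both expectations therefore have norm at most $mK$. Two applications of (A.5) give $(\mathbb E\|Z\|^\tau)^{1/\tau}\le c\tau\sqrt{mK}$, and Markov's inequality yields (A.6). ∎

**4) Convergence of the refinement.** Fix $i$, and put $G=C+\lambda_kI$.

*Lemma A.3:* Suppose that $C\preceq A_0\preceq_{\alpha i/2}\Gamma G$ with $\Gamma\ge1$, and let $J=\lceil\log_2(6\Gamma/\varepsilon)\rceil$. Suppose that in every round (9) holds and the left side of (A.6) is at most $\eta$. Then every $A_j$ is an envelope, and

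$$A_J\preceq_{\alpha i}C+\tfrac\varepsilon2G. \tag{A.7}$$

*Proof:* The error bound and (10) give

$$C\preceq A_{j+1}\preceq C+2\eta W. \tag{A.8}$$

Let $\rho_j=\frac{\alpha i}2(1+j/J)$. We show by induction that $A_j\preceq_{\rho_j}C+\gamma_jG$, where $\gamma_0=\Gamma$ and $\gamma_{j+1}=2\eta(1+3\gamma_j)$.

Since $\rho_j\le\alpha i$, the induction hypothesis and (1) give $\mu\le(1+2\gamma_j)\lambda_k$. Consequently,

$$W_0\preceq A_j+\mu I\preceq_{\rho_j}(1+3\gamma_j)G.$$

The rank bound in (9) gives $W\preceq_{\rho_{j+1}}(1+3\gamma_j)G$, and (A.8) completes the induction. Finally, $\gamma_{j+1}\le\varepsilon/6+\gamma_j/2$, so $\gamma_J\le\varepsilon/3+2^{-J}\Gamma\le\varepsilon/2$. ∎

**5) Approximation by few sinusoids.** By the spectral representation of a stationary field, $C$ is a nonnegative mixture of the matrices $[\cos(\omega\cdot(s-t))]_{s,t}$. Each of these is a sum of two outer products of sinusoids. Carathéodory's theorem therefore gives

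$$C=\sum_jv_jv_j^T$$

with at most $N^2$ sinusoids $v_j$. There are at least $N$ of them because $C\succ0$.

*Lemma A.4:* Let $B\succ0$ and $C\preceq_sB$ for an integer $0\le s<N$. There is a sum $E^*\preceq C$ of $s$ of the terms $v_jv_j^T$ such that $B+E^*$ fits a fresh batch with probability at least $1-\beta$.

*Proof:* Multiplying all vectors by $B^{-1/2}$, we may assume that $B=I$ and $\lambda_{s+1}(C)\le1$. Choose the $s$ terms that maximize $\det D$, where $D=I+E^*$. Each chosen vector satisfies $v^TD^{-1}v\le1$.

For any other vector $v$, let $Y$ be the Gram matrix of $v$ and the chosen vectors. Its smallest eigenvalue is at most one, so $\operatorname{tr}(I+Y)^{-1}\ge\frac12$. By the cofactor formula and the maximality of $\det D$, the largest diagonal entry of $(I+Y)^{-1}$ is the one belonging to $v$. This entry equals $1/(1+v^TD^{-1}v)$. Hence $v^TD^{-1}v\le2s+1$.

Summing over all vectors gives $\mathbb E\operatorname{tr}(D^{-1}S)=\operatorname{tr}(D^{-1}C)\le2N^3$. Markov's inequality now gives (6) with probability at least $1-\beta$. ∎

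**6) A uniform bound on underestimation.** The next lemma is what removes the eigenvalue spread from (14).

*Lemma A.5:* Fix $B\succ0$ and integers $s,r\ge0$. Suppose that the batch size $m$ satisfies

$$m(r+1)\ge c(s+1)\ln(N/\beta) \tag{A.9}$$

with $c$ sufficiently large. With probability at least $1-2\beta$, every fitting $D\in\mathcal F(B,s)$ satisfies $C\preceq_rHD$.

*Proof:* Write $x_l=C^{1/2}g_l$ with $g_l$ standard Gaussian, and define

$$Q(D)=C^{1/2}(C+HD)^{-1}C^{1/2}.$$

Then $0\preceq Q(D)\preceq I$. Call $D$ *bad* if $C\preceq_rHD$ fails. For bad $D$, the matrix $Q(D)$ has at least $r+1$ eigenvalues above $\frac12$.

The family has $d=1+(2q+2)s$ real parameters. Each entry of $Q(D)$ is a ratio $P_{ab}/P_0$ of polynomials of degree at most $2N^2$ in these parameters, with $P_0=\det(C+HD)>0$. Consider the polynomials $P_{ab}-tP_0$, where $t$ runs through a grid of mesh at most $\beta/(100N^2)$ in $[-1,1]$. There are at most $cN^4/\beta$ of them.

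Any $M$ real polynomials of degree at most $\Delta$ in $d$ variables realize at most $(50M\Delta)^d$ sign patterns [16]. Two parameter values with the same pattern give matrices $Q$ within $\beta/(100N)$ of each other in operator norm. Select one bad $D$ from each pattern that contains one. This gives a deterministic set $\mathcal N$ of bad matrices with

$$\ln|\mathcal N|\le c(s+1)\ln(N/\beta).$$

The bound does not depend on $C$ or $B$.

With probability at least $1-\beta$, we have $\sum_l\|g_l\|^2\le mN/\beta$. Suppose that this holds and that some bad $D$ fits. Then

$$\sum_lg_l^TQ(D)g_l\le\frac mH\operatorname{tr}(D^{-1}S)\le\frac m{100}.$$

Its representative $D'\in\mathcal N$ therefore satisfies $\sum_lg_l^TQ(D')g_l\le m/50$.

For fixed bad $D'$, this sum is at least one half of a chi-square variable with $m(r+1)$ degrees of freedom. By the Chernoff bound, the probability of the last inequality is at most $(e/25)^{m(r+1)/2}\le e^{-m(r+1)}$. Under (A.9), the union over $\mathcal N$ has probability at most $\beta$. ∎

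**7) The initial envelope.** Use batches of size $\lceil c\ell/\alpha\rceil$ in Step 1. Condition (A.9) then holds in the first round, where $(s,r)=(k-1,r_0)$, and in each later round, where $(s,r)=(r_t,r_{t+1})$.

Each run has at most $1+\log_2N\le N$ rounds. Apply Lemmas A.4 and A.5 conditionally on the earlier batches. The total failure probability over all runs is at most $3\beta N^2=\delta/2$. Assume that no failure occurs.

Since $C\preceq_{k-1}\lambda_kI$, Lemma A.4 supplies a fitting matrix $D^*=\lambda_kI+E^*\preceq G$ in the first round. By Lemma A.5, $E^*\preceq C\preceq_{r_0}HD'$ for every fitting $D'$. Thus $(\lambda_k,E^*)$ is admissible.

Every fitting matrix satisfies $C\preceq_{r_0+k-1}H\theta I$, and $r_0+k-1<N$. Hence $\theta\ge\lambda_N/H$, and the infimum in Step 1 is positive. The required choice therefore exists and has $\theta\le2\lambda_k$. Lemma A.5, together with (7) for $D'=D^*$, gives

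$$C\preceq_{r_0}R_0\preceq_{r_0}H(2\lambda_kI+HG)\preceq2H^2G.$$

If $C\preceq_{r_t}R_t$, Lemma A.4 shows that a fitting choice exists in the next round. Lemma A.5 and (8) then give

$$C\preceq_{r_{t+1}}R_{t+1}\preceq_{r_t}HR_t.$$

The final $r_t$ is zero, and $r_0+\sum_tr_t\le3r_0\le\alpha i/2$. We conclude that

$$C\preceq A_0\preceq_{\alpha i/2}\Gamma G,\qquad\Gamma=2H^{2+\log_2N}. \tag{A.10}$$

**8) Completion.** Choose $J$ as in Lemma A.3, so that $J\le c\ell^2$, and set $K=16\nu J/\alpha$. In each round, $W_0/\mu-I$ is positive semidefinite with rank less than $i$. Lemma A.1, applied to $W_0/\mu$, therefore supplies a weight satisfying (9).

Use refinement batches of size $m=\lceil c\tau^2K/\varepsilon^2\rceil$, where $\tau$ is a sufficiently large constant multiple of $\ell$. Then $\tau\ge\ln(2mN^2)$, $NJe^{-\tau}\le\delta/2$, and the right side of (A.6) is at most $\eta$.

The weight in each round depends only on earlier batches. By (A.8) and (A.10), it is an envelope as long as no earlier round has failed. Hence, with total probability at least $1-\delta$, Lemma A.3 applies to every $i$.

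On this event $C\preceq A^{(i)}$. This gives $\lambda_i\le\hat\lambda_i$ and, since $u_i\in F_i$, also $u_i^TCu_i\le\hat\lambda_i$. Equations (A.7) and (1) give $\hat\lambda_i\le(1+\varepsilon)\lambda_k$, which proves (15). For $i=N$ we have $\lambda_kI\preceq_{\alpha N}C$, and (A.7) gives (16).

The number of blocks is at most

$$\frac{c\ell^2}\alpha+Jm\le\frac{c\,\nu\ell^6}{\alpha\varepsilon^2}.$$

Since $\nu\le\ell^q$, this proves (14). ∎

## Appendix B: Proof of Theorem 3.2

We first count the updates (13). With $Y=I+uu^T$, we have $Y^{-1}=I-\frac12uu^T$ and

$$\operatorname{tr}(Y^{-1}B_aY^{-1}B_a)\le\operatorname{tr}(Y^{-1}B_a^2)=1-\tfrac12u^TB_a^2u.$$

By (A.4) and the inequality $\ln\det X\le\operatorname{tr}(X-I)$, each update decreases $f$ by at least $K/2$. It also doubles $\det W$ and adds a positive semidefinite matrix of rank one to $W$. After $b$ updates, (A.3) gives

$$-2\nu\big(\ln\det(W_0/\mu)+b\ln2\big)\le f(W/\mu)\le-bK/2.$$

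For $K\ge12\nu$, it follows that

$$b\le\frac{8\nu}K\ln\det(W_0/\mu). \tag{B.1}$$

Next consider (12). The quantity $\|x\|^2$ is at least $\lambda_1$ times a chi-square variable with one degree of freedom, and its mean is at most $N\lambda_1$. Thus, with probability at least $1-\delta/2$,

$$\delta^2\lambda_1/16\le\|x\|^2\le4N\lambda_1/\delta.$$

On this event,

$$C\preceq A_0\preceq\Gamma\lambda_NI\preceq\Gamma G,\qquad\Gamma=64N\kappa/\delta^3.$$

Choose $J$ as in Lemma A.3, and set $K=32\nu J^2/\alpha$. To verify (9), define

$$\Lambda_j=\sum_{a=1}^i\ln\frac{\lambda_a(A_j)}{\lambda_N}.$$

We claim that $\Lambda_j\le i(J+j)$ as long as the earlier least squares errors are at most $\eta$. For $j=0$ this follows from $\ln\Gamma\le J$.

Assume the claim at round $j$. Since $A_j\succeq C$, we have $\mu\ge\lambda_N$, and so $\ln\det(W_0/\mu)\le\Lambda_j\le2iJ$. By (B.1), the loop ends after $b\le\alpha i/(2J)$ updates. This proves (9).

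The updates multiply the determinant by $2^b$ and decrease no eigenvalue. They therefore multiply the product of the $i$ largest eigenvalues by at most $2^b$. By (A.8), $A_{j+1}\preceq(1+2\eta)W$. Hence

$$\Lambda_{j+1}\le\Lambda_j+b\ln2+2\eta i\le\Lambda_j+i,$$

which proves the claim.

Part 8 of Appendix A now applies with $\tau$ a large constant multiple of $\ell+\ln\kappa$. Since $J\le c(\ell+\ln\kappa)$, the number of blocks is

$$1+Jm\le\frac{c\,\nu J^3\tau^2}{\alpha\varepsilon^2},$$

which gives (17). There are $NJ$ rounds in all. Each consists of at most $N$ updates (13) and one linear least squares problem, all of size polynomial in $N$. ∎

## Appendix C: Proof of Theorem 3.3

Put $h=\lfloor(i-w-1)/2\rfloor$. Then $2h<i-w$ and $i-2h\le w+2$. Condition (18) implies $n(i-2h)<h$, that is,

$$ni<h+2hn. \tag{C.1}$$

Draw the frequencies $\omega_a$ independently and uniformly from $(a,a+1)$ for $a=1,\dots,h$. Given $\omega=(\omega_1,\dots,\omega_h)$, consider the stationary process

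$$y(t)=\sum_{a=1}^h(\xi_a\cos\omega_at+\zeta_a\sin\omega_at),\qquad t\in\mathbb R,$$

with independent standard normal amplitudes. Let $z=(y(0),y'(0),\dots,y^{(i-1)}(0))^T$. For $b\in\mathbb R^i$,

$$F_\omega(b):=\operatorname{Var}(b^Tz\mid\omega)=\sum_{a=1}^h\Big|\sum_{j=0}^{i-1}b_j(\sqrt{-1}\,\omega_a)^j\Big|^2. \tag{C.2}$$

For fixed $b\ne0$, only finitely many $\omega$ satisfy $F_\omega(b)=0$.

**1) The frequencies cannot be identified from $n$ copies of $z$.** Let $Z=(z_1,\dots,z_n)$ be copies with common frequencies and independent amplitudes. The map $\Psi$ from frequencies and amplitudes to $Z$ is analytic on a connected open subset of $\mathbb R^{h+2hn}$.

Outside a closed null set, $\Psi$ has constant rank. By (C.1), this rank is smaller than the dimension of the domain. The rank theorem and Fubini's theorem show that a Borel set meeting every fiber of $\Psi$ in a countable set is null.

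Apply this to the set of parameter values at which $\omega$ is an atom of its posterior distribution given $Z$. A distribution has countably many atoms. Also, $\omega$ and $Z$ determine the amplitudes through a Vandermonde system, since $i\ge2h$. The set is therefore null, and the posterior is almost surely nonatomic.

It follows that, almost surely,

$$\sup_{\|b\|=1}\Pr\{F_\omega(b)\le t\mid Z\}\longrightarrow0\qquad(t\downarrow0). \tag{C.3}$$

Otherwise, compactness of the sphere and uniform continuity of (C.2) would give a unit vector $b$ with $\Pr\{F_\omega(b)=0\mid Z\}>0$. This is impossible, because that event involves finitely many $\omega$.

Let $\pi(t)$ be the expectation of the supremum in (C.3). By dominated convergence, $\pi(t)\to0$. Every unit vector $\hat b$ computed from $Z$ and independent randomness satisfies

$$\Pr\{F_\omega(\hat b)\le t\}\le\pi(t). \tag{C.4}$$

**2) Reduction from blocks of length $N$.** For small $\rho>0$, put $\sigma=\rho^{\,i-1/2}$ and define

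$$x_t=y(\rho t)+\sigma e_t,\qquad t=0,\dots,N-1,$$

where $e$ is independent standard white Gaussian noise. Given $\omega$, the covariance $C$ is Toeplitz and equals $\sigma^2I$ plus a positive semidefinite matrix of rank at most $2h$. Thus $C\succ0$ and $\lambda_{i-w}=\sigma^2$. Below, implied constants may depend on $N$, $n$ and $L$, but not on $\rho$ or $\omega$.

Taylor's formula gives

$$x=\Phi\Delta z+\mathcal R+\sigma e,\qquad\mathbb E\big[\|\mathcal R\|^2\mid\omega\big]=O(\rho^{2i}).$$

Here $\Phi=[t^j/j!]$ is an $N\times i$ matrix of rank $i$, and $\Delta=\operatorname{diag}(1,\rho,\dots,\rho^{i-1})$.

Given the frequencies and amplitudes, deleting $\mathcal R$ only shifts the mean of a Gaussian vector with covariance $\sigma^2I$. Deleting it from all $n$ blocks therefore changes their joint law with $\omega$ by $O(\rho^i/\sigma)=O(\sqrt\rho)$ in total variation. The modified blocks can be generated from $Z$ and independent noise.

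From the basis returned by the rule, choose a unit vector $u$ in both $\operatorname{span}(u_i,\dots,u_N)$ and the range of $\Phi$. The dimensions of these spaces sum to $N+1$, so such a vector exists. Put $b=\Delta\Phi^Tu$. Its norm is at least $\rho^{i-1}$ times the smallest singular value of $\Phi$.

On the event in (19), we have $u^TCu\le L\sigma^2$. The triangle inequality for standard deviations then gives

$$\sqrt{F_\omega(b)}\le\sqrt{u^TCu}+O(\rho^i)=O(\sigma).$$

Hence $F_\omega(b/\|b\|)=O(\sigma^2/\rho^{2i-2})=O(\rho)$.

By (C.4) and the total variation bound, the probability in (19), averaged over $\omega$, is at most $\pi(O(\rho))+O(\sqrt\rho)$. This is less than $\delta$ for sufficiently small $\rho$, so some $\omega$ satisfies (19). ∎
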